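# EXACT MINIMAX RISK FOR ENTIRE AND STRIP-ANALYTIC DENSITIES

Claude

*Autonomous unpublished manuscript*

We find the exact asymptotics of the minimax $L_p(R^d)$ risk, uniformly in $2\le p\le\infty$, for densities whose analytic continuation obeys a uniform growth bound. For Ibragimov's classes of entire densities with growth exponent $\rho>1$, and for densities bounded in a strip, the constant jumps at $p=2$ and linear estimators are inefficient for $2<p<\infty$. For these two families and finite $p\ge2$, the constant is attained without knowing the growth parameters.

*AMS subject classifications:* 62G07, 62G20.
*Keywords and phrases:* Density estimation, Entire functions, Exact minimax constants.

## 1 Introduction

This paper sharpens Ibragimov's theorem on the estimation of entire densities [1, Theorem 4.1]. The setting is Problem II of [1], taken on the whole space.

**Problem.** Independent observations $X_1,\dots,X_n$ in $R^d$ have a common density $f$ from a class $\mathbf F$. Find the behaviour, as $n\to\infty$, of
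$$\Delta_p(\mathbf F)=\inf_{\hat f}\sup_{f\in\mathbf F}\mathbf E_f\|\hat f-f\|_p ,$$
where $\|\cdot\|_p$ is the norm of $L_p(R^d)$.

Let $d=1$, $\rho>1$, and let $\mathbf F_1(M,c,\rho)$ consist of the entire densities with $|f(x+iy)|\le Me^{c|y|^\rho}$. Put $\kappa=(\rho-1)/\rho$. Ibragimov's theorem gives the orders
$$\Delta_p^2\asymp n^{-1}(\ln n)^{\kappa}\quad(2\le p<\infty),\qquad \Delta_\infty^2\asymp n^{-1}(\ln n)^\kappa\ln\ln n .$$
Let $\mu_p$ be the $L_p$ norm of a standard Gaussian variable, and put
$$V_p=\sup_{f\in\mathbf F}\|f\|_{p/2}^{1/2},\qquad S_n=\rho c^{1/\rho}\Big(\frac{\ln n}{2(\rho-1)}\Big)^{\kappa}.$$
We prove that
$$\Delta_2^2\sim2^\kappa\frac{S_n}{\pi n},\qquad \Delta_p^2\sim\mu_p^2V_p^2\frac{S_n}{\pi n}\quad(2<p<\infty),\qquad \Delta_\infty^2\sim2\kappa V_\infty^2\frac{S_n\ln\ln n}{\pi n}.\tag{1.1}$$
Since $\mu_pV_p\to1$ as $p\downarrow2$, the constant is discontinuous at $p=2$.

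Informally, the reason is as follows. Where the density has height $h$, the noise level is about $\sqrt{h/n}$. The class allows oscillations of this amplitude up to a frequency that grows as $h$ decreases. The best bandwidth therefore depends on the local height of $f$, and different norms are governed by different heights.

Section 2 derives (1.1) from one formula, which holds in every dimension, for general growth bounds, and uniformly in $2\le p\le\infty$. The formula describes the transitions at $p-2\asymp1/\ln n$ and at $p\asymp\ln\ln n$, and one estimator attains it for all $p$ at once. Section 3 finds the exact minimax risk among linear estimators. Section 4 treats unknown growth parameters for finite $p\ge2$.

The letters $C,c_1$ denote positive constants that may change from line to line. They may depend on the class and on fixed auxiliary choices, but not on $n$ or on the unknown density. Constants $C_0$ depend on $d$ only. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

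## 2 Entire functions and functions analytic in strips

Let $K\subset R^d$ be a compact convex symmetric set with nonempty interior. Put
$$|y|_K=\max_{\lambda\in K}\lambda\cdot y,\qquad b=(2\pi)^{-d}\operatorname{mes}K .$$
Let $\Phi:[0,\Lambda)\to[0,\infty)$ be nondecreasing, with $\Phi(0)=0$. We assume that either $0<\Lambda<\infty$, or $\Lambda=\infty$ and $\Phi(y)/y\to\infty$. The class $\mathbf F=\mathbf F(M,\Phi)$ consists of the probability densities on $R^d$ that extend holomorphically to the tube $|y|_K<\Lambda$ and satisfy
$$|f(x+iy)|\le M\exp\Phi(|y|_K).$$

The function $\Psi(t)=\sup_{0\le y<\Lambda}(ty-\Phi(y))$, $t\ge0$, is finite, convex and unbounded, and $\Psi(0)=0$. For $u>0$ define $T(u)$ by $\Psi(T(u))=u$. By convexity,
$$\Psi(st)\ge s\Psi(t),\qquad T(su)\le sT(u)\qquad(s\ge1).\tag{2.1}$$
Put
$$t_a=T\Big(\frac{1+a}2\ln n\Big)\quad(a\ge0),\qquad N=t_0^d .$$
Then $N\to\infty$, $N=O((\ln n)^d)$, and $t_a\le t_{a+\eta}\le(1+\eta)t_a$ for $\eta>0$. Finally, put
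$$\gamma_p(N)=\begin{cases}\mu_p,&p\le2\ln N,\\ N^{-1/p}\sqrt{2\ln N},&2\ln N<p\le\infty.\end{cases}$$

**Theorem 2.1** *Let*
$$R_n(p)=\gamma_p(N)\,V_p\,\max_{0\le a\le1}\ n^{-a(1/2-1/p)}\sqrt{\frac{b\,t_a^d}{n}} .\tag{2.2}$$
*Then $\Delta_p(\mathbf F)\sim R_n(p)$ uniformly in $2\le p\le\infty$. Moreover, there are estimators $\hat f_n$, not depending on $p$, such that*
$$\sup_{2\le p\le\infty}\ \sup_{f\in\mathbf F}\ \frac{\mathbf E_f\|\hat f_n-f\|_p}{R_n(p)}\to1 .$$

We call the following two families the *standard classes*.

1. Entire functions: $\Lambda=\infty$ and $\Phi(y)=cy^\rho$, with $c>0$, $\rho>1$. Here $T(u)=\rho c^{1/\rho}(u/(\rho-1))^{1-1/\rho}$, and we put $\kappa=d(\rho-1)/\rho$.
2. Functions bounded in a strip or tube: $\Lambda<\infty$ and $\Phi=0$. Here $T(u)=u/\Lambda$, and we put $\kappa=d$.

In both cases $t_a^d=(1+a)^\kappa N$. The maximum in (2.2) is attained at $a=1$ if $p=2$, and at $a=0$ if $p>2$ is fixed and $n$ is large. For $d=1$ and $K=[-1,1]$ this gives (1.1). Maximizing $(1+a)^\kappa e^{-as/2}$ gives the shape of the jump.

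**Corollary 2.2** *For a standard class and $p=2+s/\ln n$, with $s\ge0$ fixed,*
$$\frac{n\Delta_p^2}{bN}\to\begin{cases}2^\kappa e^{-s/2},&0\le s\le\kappa,\\ \big(2\kappa/(es)\big)^\kappa e^{s/2},&\kappa\le s\le2\kappa,\\ 1,&s\ge2\kappa.\end{cases}$$

The orders of the risk for strips are due to Ibragimov and Khasminskii [2], [3]; see also [1, Theorem 3.1]. They found the exact $L_2$ constant for densities with bounded spectrum in [4].

Exact constants are also known for analytic classes defined by integral conditions, such as Fourier ellipsoids. In white noise they were found by Golubev, Levit and Tsybakov [5] and by Guerre and Tsybakov [6]. For densities in $L_2$ they were found by Schipper [7] and, adaptively, by Efromovich [8]. The closest $L_p$ results for densities are the upper bounds for kernel estimators of Mason [9] and Stepanova [10], where the factor $\mu_p\|f\|_{p/2}^{1/2}$ appears. The largest value of a density in the class also enters the uniform-norm constant of Korostelev and Nussbaum [11].

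For finite smoothness, the effect of widely spread densities on the rate was studied by Juditsky and Lambert-Lacroix [12] and by Goldenshluger and Lepski [13]. The idea of smoothing less where the density is low appears, for Hölder classes, in Patschkowski and Rohde [14]. The change of regime at $p=2\ln N$ is familiar for the $\ell_p$ norm of $N$ independent Gaussian variables [15].

**Proof of Theorem 2.1** We begin with some preliminaries. The spectrum of $h$ is the support of $\tilde h(\lambda)=\int h(x)e^{-i\lambda\cdot x}dx$. For a kernel or density we write $h_t(x)=t^dh(tx)$.

If $h$ is bounded and has spectrum in $tK$, the classical inequalities of Phragmén–Lindelöf, Bernstein and Nikolskii give
$$|h(x+iy)|\le\|h\|_\infty e^{t|y|_K}\le\|h\|_\infty e^{\Psi(t)}e^{\Phi(|y|_K)}\qquad(|y|_K<\Lambda),\tag{2.3}$$
$$\|\nabla h\|_\infty\le Ct\|h\|_\infty,\qquad\|h\|_\infty\le Ct^{d/p}\|h\|_p .\tag{2.4}$$
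Here $C$ depends only on $K$.

Fix a bounded density $\psi$ with spectrum in $K$ and $\psi(x)\ge c_1(1+|x|)^{-d-1}$. To obtain one, convolve $(1+|x|)^{-d-1}$ with the squared modulus of a nonzero Schwartz function with spectrum in $K/2$, and normalize. By (2.3), $\psi_\delta\in\mathbf F(M/2,\Phi)$ for small $\delta$.

Thus $\ln V_p$ is bounded. It is a supremum of continuous convex functions of $1/p\in[0,1/2]$, so it is convex and lower semicontinuous, and hence continuous. In particular $V_p\to V_2=1$ as $p\to2$, and $R_n(p)\ge c_1\sqrt{N/n}$.

Since $\mu_p\sim\sqrt{p/e}$, we have for $p,N\to\infty$
$$\gamma_p(N)\sim\sqrt{2x}\,e^{-x/p}\quad\text{whenever }x=\min(p/2,\ln N)+O(1).\tag{2.5}$$

To prove a bound uniformly in $p$, it suffices to prove it along subsequences on which $p=p_n\to p_*\in[2,\infty]$. We fix $\eta=1/L$, where $L\ge10$ is an integer, and let $\eta\to0$ at the end.

**Upper bounds.** Let $k$ be a real even Schwartz function with $0\le\tilde k\le1$, $\tilde k=1$ on $(1+\eta)K$, and $\tilde k=0$ outside $(1+2\eta)K$. Then $\|k\|_2^2\le(1+2\eta)^db$.

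Put $m=\lfloor\eta n\rfloor$ and $n'=n-2m$. Divide $R^d$ into the unit cubes of the lattice $z+Z^d$, where $z$ is uniform on $[0,1)^d$ and independent of the data. For a cube $I$, let $\pi(I)=\int_If$, and let $\hat\pi(I)$ be the proportion of $X_1,\dots,X_m$ that fall in $I$.

The cube has *level* $l\in\{0,\dots,L-1\}$ if $n^{-(l+1)\eta}<\hat\pi(I)\le n^{-l\eta}$, and level $L$ if $\hat\pi(I)\le1/n$. Let $D_l$ be the union of the cubes of level $l$. Put
$$a_l=\eta\max(l-2,0),\qquad\tau_l=t_{a_l+4\eta}.$$
For bandwidths $s_0,\dots,s_L$ define
$$\hat f(x)=\frac1{n'}\sum_{j>2m}k_{s_l}(x-X_j),\qquad x\in D_l .\tag{2.6}$$
For the present theorem we take $s_l=\tau_l$. The observations $X_{m+1},\dots,X_{2m}$ are used only in Section 4. Averaging $\hat f$ over $z$ removes the randomization and, by convexity, does not increase the risk.

*1. The bias.*

**Lemma 2.3** *If $f\in\mathbf F$ and $\Psi(t)\ge1$, then $\|k_t*f-f\|_\infty\le Ce^{-\Psi(t)}$.*

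**Proof** The spectrum of $k_2-k$ is compact and disjoint from $K$. By a partition of unity, $k_2-k$ is a finite sum of functions $w$, each with $\tilde w\in C_c^\infty(\{\lambda:\lambda\cdot e>1\})$ for some $e$ with $|e|_K=1$.

For $s\ge0$, the function $\tilde w(\lambda)e^{-s\lambda\cdot e}$ and each of its derivatives are $O(e^{-s})$. Hence $\|w(\cdot+ise)\|_1\le Ce^{-s}$. For $0\le y<\Lambda$, a shift of the contour gives
$$|w_t*f(x)|=\Big|\int w_t(v+iye)f(x-v-iye)\,dv\Big|\le Ce^{\Phi(y)-ty}.$$
Minimizing in $y$, we get $\|(k_{2t}-k_t)*f\|_\infty\le Ce^{-\Psi(t)}$. Now sum over $t,2t,4t,\dots$, using (2.1) and the convergence $k_t*f\to f$. ∎

If $t\ge\tau_l$, the lemma gives $\|k_t*f-f\|_\infty\le Cn^{-(1+(l+2)\eta)/2}$. For $l<L$ we have $\operatorname{mes}D_l\le n^{(l+1)\eta}$, so the squared $L_2(D_l)$ norm of the bias is at most $Cn^{-1-\eta}$. For $l=L$ the same bound follows from $\|h\|_2^2\le\|h\|_1\|h\|_\infty$ and $\|k_t*f-f\|_1\le C$. By interpolation,
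$$\|k_t*f-f\|_{L_p(D_l)}\le Cn^{-(1+\eta)/2}\qquad(t\ge\tau_l,\ 2\le p\le\infty).\tag{2.7}$$

*2. The stochastic term.* We start with an exponential bound.

**Lemma 2.4** *Suppose that for each $x$, $\xi(x)$ is a sum of independent centred variables bounded in absolute value by $B$, and has variance $v(x)$. Let $v\le\sigma^2$ and $\int v\le A\sigma^2$. Then for $\alpha>0$ and $3\le p<\infty$,*
$$\mathbf E\int(\cosh\alpha\xi-1)\le A\exp\big(\tfrac12\alpha^2\sigma^2e^{\alpha B}\big),\tag{2.8}$$
$$(\mathbf E\|\xi\|_p^p)^{1/p}\le(6A)^{1/p}\sigma\sqrt p\,\exp\big(\tfrac12e^{\sqrt pB/\sigma}-1\big).\tag{2.9}$$

**Proof** Taylor's formula gives $\mathbf Ee^{\pm\alpha\xi(x)}\le\exp(\frac12\alpha^2v(x)e^{\alpha B})$. Apply the inequality $e^{\theta y}-1\le\theta e^y$ ($0\le\theta\le1$, $y\ge0$) with $\theta=v(x)/\sigma^2$, and integrate. This proves (2.8).

Next, $|y|^p\le6(p/e)^p(\cosh y-1)$. For $|y|\ge1$ this follows from $|y|^p\le(p/e)^pe^{|y|}$, and for $|y|\le1$ from $|y|^p\le y^2$. Taking $\alpha=\sqrt p/\sigma$ gives (2.9). ∎

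Let $\zeta_t$ be the centred kernel estimator with kernel $k_t$, based on $\nu$ observations from $f\in\mathbf F$. Suppose that $t\ge2$ and $t^d\ln t\le\nu$. Then
$$\mathbf E\|\zeta_t\|_2^2\le Ct^d/\nu,\qquad\mathbf E\|\zeta_t\|_\infty^2\le Ct^d\ln t/\nu .\tag{2.10}$$
The first bound is immediate. The second follows from (2.9) with $p=3+\ln t$, together with (2.4).

Let $\mathbf E'$ denote conditional expectation given $z,X_1,\dots,X_{2m}$, and put $\xi=\hat f-\mathbf E'\hat f$.

**Lemma 2.5** *Let the bandwidths in (2.6) depend only on $z,X_1,\dots,X_{2m}$. Suppose that $s_*\le s_l\le(1+\eta)\tau_l$, where $s_*\to\infty$ is nonrandom. Then, uniformly in $f\in\mathbf F$ and $2\le p\le\infty$,*
$$\mathbf E\|\xi\|_p\le(1+C_0\eta+o(1))R_n(p).$$

**Proof** We first relate the level of a cube to the height of $f$ on it. By Cauchy's estimates, the derivatives of any fixed order $r$ are bounded uniformly on $\mathbf F$. Taylor's formula and the equivalence of norms on polynomials, applied on subcubes of side $h\le1$, give $\sup_If\le C(h^{-d}\pi(I)+h^r)$. Taking $h=\pi(I)^{1/(r+d)}$ with $r$ large, we obtain
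$$\sup_If\le C\pi(I)^{1-\eta}.\tag{2.11}$$

Call a cube of level $l$ *bad* if $\pi(I)>n^{-(l-1)\eta}$, and *good* otherwise. On a good cube of level $l$, (2.11) gives $f\le Cn^{-a_l}$. For large $n$, a bad cube satisfies $\pi(I)>n^{\eta-1}$ and $\hat\pi(I)\le\pi(I)/2$. By Chebyshev's inequality, any given cube is bad with probability at most $Cn^{-\eta}$. So the expected $f$-mass of the bad cubes is at most $Cn^{-\eta}$.

Let $\omega=k^2/\|k\|_2^2$. The conditional variance of $\xi(x)$ satisfies
$$v(x)\le(1+C_0\eta)\frac{b\,t_{a_l}^d}n\,(\omega_{s_l}*f)(x),\qquad x\in D_l .\tag{2.12}$$
In particular $v\le CN/n$ and $\int v\le CN/n$. The summands of $\xi(x)$ are bounded by $B=CN/n$.

On each cube $I\subset D_l$ write $\omega_{s_l}*f=g+g^*$, where $g=\omega_{s_l}*(f1_I)$ if $I$ is good and $g=0$ if $I$ is bad. Then
$$g\le Cn^{-a_l}\text{ on }D_l,\qquad\|g\|_r\le\|f\|_r\ \ (r\ge1),\qquad0\le g^*\le M,\qquad\mathbf E\!\int g^*=o(1).\tag{2.13}$$
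The second bound is Young's inequality on each cube. For the last, let $\delta(y)$ be the distance from $y$ to the boundary of its cube. Then $\int g^*$ is at most the mass of the bad cubes plus
$$(L+1)\int f(y)\int_{|x|\ge s_*\delta(y)}\omega(x)\,dx\,dy .$$
Because of the random shift, the law of $\delta(y)$ does not depend on $y$. The expectation of this term therefore tends to zero uniformly in $f$.

*The case $p\to2$.* We have $\mathbf E'\xi^4\le v(3v+B^2)$, so Hölder's inequality gives
$$\mathbf E'|\xi(x)|^p\le v(3v+B^2)^{p/2-1}.$$
At points of $D_l$ where $g^*\le g$, we have $3v+B^2\le CNn^{-1-a_l}$, since $a_l\le1-2\eta$. At the other points, $v\le C(N/n)g^*$ and $3v+B^2\le CN/n$. As $\int g\le1$, it follows that
$$\mathbf E\|\xi\|_p^p\le\Big(\frac{CN}n\Big)^{p/2-1}\Big[(1+C_0\eta)\max_l n^{-a_l(p/2-1)}\frac{b\,t_{a_l}^d}n+o\Big(\frac Nn\Big)\Big].$$
Now $t_{a_l}^d\asymp N$, $C^{p/2-1}\to1$ and $\mu_pV_p\to1$. So the right side is at most $(1+C_0\eta+o(1))R_n(p)^p$.

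*The case $p\to p_*\in(2,\infty)$.* Rosenthal's inequality [1, Lemma 4.2] gives
$$\mathbf E'|\xi(x)|^r\le C(v^{r/2}+B^{r-2}v)$$
for $r\ge2$ in a bounded range. Where $v\ge n^{-3/2}$, we have $B/\sqrt v\to0$ uniformly. The central limit theorem and uniform integrability then give $\mathbf E'|\xi(x)|^p=(1+o(1))\mu_p^pv^{p/2}$, uniformly at such points. At the other points $\mathbf E'|\xi(x)|^p\le Cvn^{-3(p-2)/4}$. Hence
$$\mathbf E'\|\xi\|_p\le(1+o(1))\mu_p\|v\|_{p/2}^{1/2}+o(\sqrt{N/n}).\tag{2.14}$$
In (2.12), the levels $l\le2$ have $a_l=0$. By (2.13), both $g^*$ and the restriction of $g$ to the levels $l\ge3$ have expected $L_{p/2}$ norm $o(1)$. Thus
$$\mathbf E\|v\|_{p/2}\le(1+C_0\eta+o(1))V_p^2\,bN/n,$$
and (2.14) gives the claim.

*The case $p\to\infty$.* Suppose that $\sigma^2\ge\sup v$ and $\sigma^2\asymp N/n$. We show that
$$\mathbf E'\|\xi\|_p\le(1+o(1))\gamma_p(N)\sigma .\tag{2.15}$$
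Put $P=2\ln N$. For $p\le P$, this follows from (2.9).

For $p=\infty$, take a lattice of mesh $h=1/(t_0\ln N)$ with a further independent uniform shift. Let $Y$ be the supremum of $|\xi|$ on this lattice. Then $e^{\alpha Y}\le2+2\sum(\cosh\alpha\xi-1)$, the sum being over the lattice. Jensen's inequality and (2.8), with $\alpha=\sqrt P/\sigma$, give
$$\mathbf E'Y\le\alpha^{-1}\ln\big(2+Ch^{-d}e^{(1+o(1))P/2}\big)=(1+o(1))\sigma\sqrt P .$$
Every point lies within $h\sqrt d$ of a lattice point in the same unit cube. By (2.4) and (2.10), applied to each of the $L+1$ bandwidths, $\mathbf E'(\|\xi\|_\infty-Y)\le Cht_0\sigma\sqrt P=o(\sigma)$. This proves (2.15) for $p=\infty$.

For $P<p<\infty$, interpolation and Hölder's inequality give
$$\mathbf E'\|\xi\|_p\le(\mathbf E'\|\xi\|_P)^{P/p}(\mathbf E'\|\xi\|_\infty)^{1-P/p}\le(1+o(1))\sigma\sqrt P\,e^{-P/(2p)},$$
which is again (2.15).

It remains to choose $\sigma$. By (2.11), a cube with $\sup_If>3^{-d}V_\infty^2$ has mass at least $c_1$. There are at most $1/c_1$ such cubes, and with probability $1-o(1)$ all of them have level $0$. Also $s_l\le3t_0$, and $\omega_{s_l}*f\le f+C/s_*$ because $f$ is Lipschitz. On that event, (2.12) allows
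$$\sigma^2=(1+C_0\eta+o(1))V_\infty^2\,bN/n .$$
On its complement we take $\sigma^2=CN/n$. Since $V_p\to V_\infty$, the lemma follows. ∎

By (2.7) and Lemma 2.5, the estimator (2.6) with $s_l=\tau_l$ has risk at most $(1+C_0\eta+o(1))R_n(p)$, uniformly in $f$ and $p$. Letting $\eta$ decrease slowly enough with $n$ gives the upper bound of the theorem.

**Lower bounds.** We place many independent copies of one local problem far apart. The local problem is handled by the classical method of a Gaussian prior and a normal approximation of the posterior; compare [6] for white noise. Its perturbations are not required to keep the density in $\mathbf F$, which will matter in Section 3.

**Lemma 2.6** *Let $f_0\ge c_1(1+|x|)^{-d-1}$ be a bounded continuous density. Let $\nu\to\infty$, $S\to\infty$, $S=O(\ln\nu)$ and $p\to p_*\in[2,\infty]$. There are a fixed cube $Q$, a fixed $s>0$, a fixed Schwartz function $u$, and priors on real functions $h$ satisfying*
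$$\int h=0,\qquad|h|\le\nu^{-1/2}(\ln\nu)^C|u|,\qquad\operatorname{supp}\tilde h\subset SK\setminus sK,\tag{2.16}$$
*with the following property. Uniformly over all estimators $\hat f$, possibly randomized, based on $\nu$ observations from $f_0+h$,*
$$\mathbf P\Big\{\|\hat f-f_0-h\|_{L_p(Q)}\le(1-\eta)\gamma_p(S^d)\|f_0\|_{p_*/2}^{1/2}\sqrt{bS^d/\nu}\Big\}\to0 .$$

Since $|u|\le Cf_0$, (2.16) implies $\sup|h|/f_0\to0$. So $f_0+h$ is a density for large $\nu$.

**Proof** Put $\delta=\eta/3$. Choose $Q=[-H,H]^d$ and a smooth function $u_0$, compactly supported in the interior of $Q$, such that
$$0\le u_0\le(1-\delta/2)\sqrt{f_0},\qquad\|u_0\|_{p_*}>(1-\delta)\|\sqrt{f_0}\|_{p_*}.$$
Approximate $u_0$ in the Schwartz topology by a real function $u$ with compact spectrum, contained in $sK$, say. As $1/f_0$ grows at most polynomially, we can arrange that
$$\sum_{j\in Z^d}\frac{u^2}{f_0}(x+2Hj)\le1\ \text{ for all }x,\qquad\|u\|_{L_{p_*}(Q)}>(1-\delta)\|f_0\|_{p_*/2}^{1/2}.\tag{2.17}$$

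Let $\Gamma$ be the set of points of $(\pi/H)Z^d$ in $(S-s)K\setminus2sK$. Then $|\Gamma|\sim bS^d\operatorname{mes}Q$. Let $e_1,\dots,e_{|\Gamma|}$ be the sines and cosines with these frequencies, orthonormal in $L_2(Q)$. Put
$$h_\theta=\nu^{-1/2}u\sum_j\theta_je_j .$$
Give $\theta$ the law $\mathcal N(0,(\ln\nu)\,\mathrm{Id})$, conditioned on the ball $|\theta|\le(\ln\nu)^{d+1}$. This ball has probability $1-o(1)$, and (2.16) holds on it.

*The posterior.* The functions $\phi_j=ue_j/f_0$ are uniformly bounded. By (2.17), the matrix $\mathcal I=\int\phi\phi^Tf_0$ satisfies $\mathcal I\le\mathrm{Id}$. Each entry of $\nu^{-1}\sum_i\phi\phi^T(X_i)-\mathcal I$ has mean square at most $\nu^{-1}(\ln\nu)^C$. So this matrix has norm at most $\nu^{-1/4}$ with probability $1-o(1)$.

On that event, Taylor's formula shows that the log-likelihood ratio with respect to $f_0$ is
$$\theta\cdot Z-\tfrac12\theta^T\mathcal I\theta+o(1),\qquad Z=\nu^{-1/2}\sum_i\phi(X_i),$$
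uniformly on the ball. The cubic remainder is $O(\nu^{-1/2}(\ln\nu)^C)$.

Put $\Sigma=(\mathcal I+\mathrm{Id}/\ln\nu)^{-1}$, so that
$$(1+1/\ln\nu)^{-1}\mathrm{Id}\le\Sigma\le(\ln\nu)\,\mathrm{Id}.$$
Given $\theta$, the vector $Z$ has mean $\mathcal I\theta$, and its coordinates have bounded variances. Hence $|\Sigma Z|$ and $\sqrt{\operatorname{tr}\Sigma}$ are $O_{\mathbf P}((\ln\nu)^{d/2+1})$, which is of smaller order than the radius of the ball. The total variation distance between the posterior and $\mathcal N(\Sigma Z,\Sigma)$ therefore tends to zero in probability.

Anderson's inequality [16] says that translation cannot increase the centred Gaussian measure of a symmetric convex set. We use it once to remove the centring and once to reduce $\Sigma$ to $(1+1/\ln\nu)^{-1}\mathrm{Id}$. It then suffices to show that, with probability tending to one,
$$\|uW\|_{L_p(Q)}\ge(1-o(1))(1-\delta)^2\gamma_p(S^d)\|f_0\|_{p_*/2}^{1/2}.\tag{2.18}$$
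Here $W=(\operatorname{mes}Q/|\Gamma|)^{1/2}\sum_j\zeta_je_j$, with independent standard Gaussian $\zeta_j$.

*The Gaussian field.* The field $W$ is stationary with variance one. Its correlation function $r(x)=|\Gamma|^{-1}\sum_{\lambda\in\Gamma}e^{i\lambda\cdot x}$ satisfies
$$\int_Qr^2=\operatorname{mes}Q/|\Gamma| .\tag{2.19}$$

Let $p_*<\infty$. The integral $\int_Q|uW|^p$ has mean $\mu_p^p\int_Q|u|^p$. The covariance of $|W(x)|^p$ and $|W(y)|^p$ is bounded and tends to zero with $r(x-y)$. By (2.19), the variance of the integral tends to zero, and (2.18) follows.

Let $p_*=\infty$. Choose a ball $B(x_0,2\varrho)\subset Q$ on which $|u|\ge(1-\delta)\|f_0\|_\infty^{1/2}$. By (2.19), the set $\{r>\delta\}\cap Q$ has measure $O(S^{-d})$. Choosing points one at a time, we find
$$G=\lfloor\min(e^{p/2},c_1S^d)\rfloor$$
points $x_i\in B(x_0,\varrho)$ with $r(x_i-x_j)\le\delta$ for $i\ne j$.

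By Slepian's inequality [17], for each $y$ the variable $\max_iW(x_i+y)$ stochastically dominates $\sqrt\delta\,\zeta_0+\sqrt{1-\delta}\max_{1\le i\le G}\zeta_i$. It therefore exceeds $(1-\delta)\sqrt{2\ln G}$ with probability $1-o(1)$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this happens for at least half, in measure, of all $y\in B(0,\varrho)$. Integrating $\sum_i|W(x_i+y)|^p$ over these $y$ gives
$$\|W\|_{L_p(B(x_0,2\varrho))}\ge(1-\delta)(c_1/G)^{1/p}\sqrt{2\ln G}.$$
For $p=\infty$ this inequality is immediate. Now (2.5) gives (2.18). ∎

We return to the theorem, along a subsequence with $p\to p_*$. Mixing a nearly extremal density with $\psi_\delta$, with weights $1-\eta$ and $\eta$, we obtain
$$f_0\in\mathbf F((1-\eta/2)M,\Phi),\qquad f_0\ge c_1(1+|x|)^{-d-1},\qquad\|f_0\|_{p_*/2}^{1/2}\ge(1-\eta)V_{p_*}.\tag{2.20}$$
Let $a^*$ be a maximizer in (2.2), and put
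$$a=\min(a^*,1-\eta),\qquad J=\lfloor n^a\rfloor,\qquad\nu=\lceil(1+\eta)n/J\rceil,\qquad S=(1-\eta)t_a .$$
Since $\nu\ge n^\eta$, Lemma 2.6 applies. Draw $h^{(1)},\dots,h^{(J)}$ independently from its prior, and set
$$f(x)=\frac1J\sum_{j=1}^J(f_0+h^{(j)})(x-z_j).$$
Both $f_0$ and $u$ tend to zero at infinity. So we can take the points $z_j$ so far apart that the cubes $z_j+Q$ are disjoint and
$$\sum_j|u(x-z_j)|\le2\|u\|_\infty,\qquad|Jf(z_j+\cdot)-f_0-h^{(j)}|\le1/n\ \text{ on }Q .$$

We check that $f\in\mathbf F$. The average of the translates of $f_0$ lies in $\mathbf F((1-\eta/2)M,\Phi)$. The remaining part of $f$ has spectrum in $SK$ and is bounded by $Cn^{-(1+a)/2}(\ln n)^C$. By (2.1), $e^{\Psi(S)}\le n^{(1-\eta)(1+a)/2}$. Hence (2.3) gives $f\in\mathbf F$ for large $n$.

Generate the observations from $n$ independent uniform labels in $\{1,\dots,J\}$ and from $J$ sequences, the $j$th being a sample from $f_0+h^{(j)}$. With probability at least $1-Je^{-c_1n/J}=1-o(1)$, no label occurs more than $\nu$ times. On this event, any estimator $\hat f$ is a function of the labels and of the first $\nu$ terms of each sequence. For the $j$th local problem, the labels and the other sequences are independent randomization.

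Let $\epsilon$ be the threshold in Lemma 2.6. For each $j$, the $L_p(Q)$ error of $J\hat f(z_j+\cdot)$ exceeds $\epsilon$ with probability $1-o(1)$, uniformly in $j$. By Markov's inequality, with probability $1-o(1)$ this holds for at least $(1-\eta)J$ indices. Averaging over the prior,
$$\mathbf E\|\hat f-f\|_p\ge(1-\eta-o(1))J^{1/p-1}\epsilon\ge(1-C_0\eta-o(1))\gamma_p(N)V_p\,J^{-(1/2-1/p)}\sqrt{b\,t_a^d/n}.$$
Here we used $S^d\asymp N$ and (2.5). Since $J\le n^{a^*}$ and $t_a\ge(1-\eta)t_{a^*}$, the right side is at least $(1-C_0\eta-o(1))R_n(p)$. Letting $\eta\to0$ completes the proof. ∎

**Remark 2.1** The number $V_p$ is the value of an extremal problem that does not involve $n$, and $V_p\le M^{1/2-1/p}$. We do not evaluate it in general. For $\mathbf F_1(M,c,2)$ with $\pi M^2\le c$, the density $Me^{-\pi M^2x^2}$ shows that $V_\infty^2=M$. In that case
$$\Delta_\infty^2\sim\frac{M\sqrt{2c\ln n}\,\ln\ln n}{\pi n}.$$

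## 3 Linear estimators

The upper bounds in [1, Theorem 4.1] come from a kernel estimator. We show that for the standard classes and $2<p<\infty$, no choice of kernel attains the exact constant.

Call an estimator *linear* if it has the form $n^{-1}\sum_jk_n(x,X_j)$, where $k_n$ is nonrandom and measurable and $k_n(\cdot,y)\in L_p$. Let $\Delta_p^{\rm lin}$ be the minimax risk among these estimators.

**Theorem 3.1** *For the classes of Section 2 and fixed $2\le p\le\infty$, with $1/p+1/q=1$,*
$$\Delta_p^{\rm lin}(\mathbf F)\sim\gamma_p(N)V_p\sqrt{b\,t_{q-1}^d/n}.$$
*In particular $\Delta_p^{\rm lin}\sim\Delta_p$ for $p=2$ and $p=\infty$. For a standard class and $2<p<\infty$,*
$$\frac{\Delta_p^{\rm lin}}{\Delta_p}\to\Big(\frac p{p-1}\Big)^{\kappa/2}>1 .$$

For Hölder classes on the line, the inefficiency of linear estimators was shown in [12] at the level of rates. Here it appears only in the constant.

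**Proof** **Upper bounds.** Use the kernel $k_t$ with $t=(1+\eta)t_{q-1}$ and all the observations. By Lemma 2.3 and (2.1), the bias is at most $Cn^{-(1+\eta)q/2}$ in $L_\infty$. It is bounded in $L_1$, so it is at most $Cn^{-(1+\eta)/2}$ in $L_p$.

By Young's inequality, the variance satisfies $\|v\|_{p/2}\le\|k\|_2^2t^dV_p^2/n$. This settles $p=2$. For $p>2$, use (2.14) or (2.15), whose proofs apply unchanged to a single bandwidth $t\asymp t_0$. Then let $\eta\to0$.

**Lower bounds.** For $p=2$ and $p=\infty$ they follow from Theorem 2.1. Let $2<p<\infty$, and consider a linear estimator with maximal risk $\mathcal R$. We may assume that $\mathcal R\le n^{-1/2}(\ln n)^C$.

*1. Reduction to a convolution kernel.* This step is a Hunt–Stein averaging argument. Write $k_n(x,y)=\varphi^y(x-y)$. As the risk is finite, Fubini's theorem shows that $\|\varphi^{X_1}\|_p$ is integrable. Conditioning the estimator on $X_1$ gives
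$$\mathbf E_f\|\varphi^{X_1}\|_p\le\|f\|_p+(2n+1)\mathcal R\le Cn .$$
Applying this to the translates of a fixed $\psi_\delta\in\mathbf F$, we see that the integral of $\|\varphi^y\|_p$ over any unit cube is at most $Cn$.

For an integer $H$, let $\varphi^{y,H}$ be the average of $\varphi^{y+z}$ over $z\in[0,H]^d$. The class is translation invariant and the loss is convex, so the corresponding estimator has maximal risk at most $\mathcal R$. Moreover $\|\varphi^{0,H}\|_p\le Cn$, and $\|\varphi^{y,H}-\varphi^{0,H}\|_p\to0$ as $H\to\infty$, for every $y$.

Let $\varphi$ be the weak limit in $L_p$ of a subsequence of $\varphi^{0,H}$. Then $\|\varphi\|_p\le Cn$. By weak lower semicontinuity and Fatou's lemma, the estimator
$$\hat f=n^{-1}\sum_j\varphi(\cdot-X_j)$$
has maximal risk at most $\mathcal R$. In particular $\|\varphi*f-f\|_p\le\mathcal R$ for all $f\in\mathbf F$.

Take $f_0$ as in (2.20), and take the prior of Lemma 2.6 with $\nu=n$ and $S=(1-\eta)t_{q-1}$. The densities $f_0+h$ need not belong to $\mathbf F$. We show that $\hat f$ nevertheless estimates them on $Q$ with risk essentially at most $\mathcal R$.

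*2. The bias.* Define $\delta$ by $\delta^d=n^{-(1-\eta/2)q/2}$, and fix an integer $j$ with $\delta^j\le n^{-2}$. Choose a real Schwartz function $w$ with spectrum in $K$ and $|w(x)-1|\le C|x|^j$. To obtain one, take a function with this spectrum that equals $1$ at the origin, and multiply it by a Taylor polynomial of its reciprocal.

Fix $c_1$ with $c_1|w|\le\psi$. For $\lambda\in SK\setminus sK$, real $\alpha$ and large $n$, the function
$$\delta^d\big(\psi(\delta x)+c_1w(\delta x)\cos(\lambda\cdot x+\alpha)\big)$$
is a density with spectrum in $(S+\delta)K$. Since $S+\delta\le(1-2\eta/3)t_{q-1}$, we have $\delta^de^{\Psi(S+\delta)}\le n^{-q\eta/12}$. By (2.3), this density belongs to $\mathbf F$, and so does $\psi_\delta$.

Subtracting their biases, we find that $\chi(x)=w(\delta x)e^{i\lambda\cdot x}$ satisfies $\|\varphi*\chi-\chi\|_p\le C\delta^{-d}\mathcal R$. The spectrum of this difference lies in $\lambda+\delta K$, so (2.4) gives
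$$|\varphi*\chi(0)-1|\le C\delta^{-d/q}\mathcal R\le n^{-\eta/5}.$$
In other words, the Fourier transform of $\varphi^\circ(y)=\varphi(y)w(-\delta y)$ is within $n^{-\eta/5}$ of $1$ on $SK\setminus sK$. For $h$ satisfying (2.16), it follows that
$$\|\varphi^\circ*h-h\|_\infty\le Cn^{-\eta/5}S^d\|h\|_1=o(n^{-1/2}).$$
On $Q$, Hölder's inequality and the decay of $u$ give $|(\varphi-\varphi^\circ)*h|\le C\delta^j\|\varphi\|_p\le C/n$. Hence, uniformly on the support of the prior,
$$\|\varphi*h-h\|_{L_p(Q)}=o(n^{-1/2}).\tag{3.1}$$

*3. The stochastic term.* Put $n_1=\lceil(1+\eta)n\rceil$ and $\beta=\varphi*f_0-f_0$. The estimator with kernel $\varphi$ based on $n_1$ observations is the average of those based on subsamples of size $n$. So its risk at $f_0$ is at most $\mathcal R$.

We have $|h|\le\varepsilon f_0$ with $\varepsilon\to0$. Hence $f_0=(1-\varepsilon)(f_0+h)+\varepsilon f_1$ for some density $f_1$. Up to order, a sample of size $n_1$ from $f_0$ consists of the first $U$ terms of a sample $X_1',X_2',\dots$ from $f_0+h$, together with $n_1-U$ observations from $f_1$. Here $U$ is an independent binomial variable with parameters $n_1$ and $1-\varepsilon$.

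Given $X_1',\dots,X_n'$, the error of this estimator has conditional expectation
$$\beta+\frac1{n_1}\sum_{i\le n}\mathbf P(U\ge i)\big(\varphi(\cdot-X_i')-\varphi*(f_0+h)\big).$$
Also $\mathbf P(U<n)\le e^{-c_1n}$. Let $\xi$ be the centred part of $\hat f$ under $f_0+h$. Jensen's inequality and $\|\varphi\|_p\le Cn$ give
$$\mathbf E\|\beta+(n/n_1)\xi\|_p\le\mathcal R+o(1/n).$$
Since $\|\beta\|_p\le\mathcal R$, we obtain $\mathbf E\|\beta+\xi\|_p\le(1+3\eta)\mathcal R+o(1/n)$.

Finally, $\hat f-f_0-h=\beta+\xi+(\varphi*h-h)$. By (3.1) and Lemma 2.6,
$$(1+3\eta)\mathcal R+o(n^{-1/2})\ge(1-C_0\eta-o(1))\mu_pV_p\sqrt{b\,t_{q-1}^d/n}.$$
Letting $\eta\to0$ completes the proof. ∎

## 4 A problem of adaptation

The bandwidths $\tau_l$ depend on $\Phi$. For the standard classes and finite $p$, they can be chosen from the data with no loss in the constant.

**Theorem 4.1** *There are estimators $f_n^*$, depending only on $K$ and the data, such that for every standard class $\mathbf F$ and every $p_0<\infty$,*
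$$\sup_{2\le p\le p_0}\ \sup_{f\in\mathbf F}\ \frac{\mathbf E_f\|f_n^*-f\|_p}{\Delta_p(\mathbf F)}\to1 .$$

On each level set we use Lepski's comparison of bandwidths [18]. The tests are made reliable by taking medians, a device due to Nemirovski and Yudin [19].

**Proof** Keep $\eta$, $k$, $m$ and $D_l$ as in Section 2. None of them depends on $M$ or $\Phi$. Let $\mathcal G$ be the set of integer powers of $1+\eta$ in $[\ln\ln n,(\ln n)^2]$. Put $\ell=(\ln\ln n)^3$, and let $r\sim(\ln\ln n)^2$ be odd. Form $2r$ disjoint groups of size $\nu=\lfloor m/(2r)\rfloor$ from $X_{m+1},\dots,X_{2m}$.

For $s<t$ in $\mathcal G$, let $\beta=(k_t-k_s)*f$. Let $Z_i=\beta+\zeta_i$ be the estimator with kernel $k_t-k_s$ based on the $i$th group. Put
$$A_l(s,t)=\operatorname*{med}_{i\le r}\|Z_i\|_{L_\infty(D_l)},\qquad B_l(s,t)=\operatorname*{med}_{i\le r}\int_{D_l}Z_iZ_{i+r}.$$
Let $s_l$ be the smallest $s\in\mathcal G$ such that
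$$A_l(s,t)\le2\ell\sqrt{t^d/n},\qquad B_l(s,t)\le2\ell\,t^{d/2}/n\qquad\text{for all }t\in\mathcal G,\ t>s .\tag{4.1}$$
The largest element of $\mathcal G$ satisfies (4.1) vacuously. We use these bandwidths in (2.6).

*1. The tests.* Condition on $z,X_1,\dots,X_m$. The Fourier transform of $k_t-k_s$ is bounded by one, so
$$\operatorname{Var}\int\phi\,\zeta_i\le M\|\phi\|_2^2/\nu\qquad(\phi\in L_2).$$
By this and (2.10), the variable $\int_{D_l}Z_iZ_{i+r}$ has mean $\|\beta\|^2_{L_2(D_l)}$ and variance at most $C(\|\beta\|_{L_2(D_l)}^2/\nu+t^d/\nu^2)$. Consider the inequalities
$$\big|A_l-\|\beta\|_{L_\infty(D_l)}\big|\le\ell\sqrt{t^d/n},\qquad\big|B_l-\|\beta\|_{L_2(D_l)}^2\big|\le\tfrac12\|\beta\|_{L_2(D_l)}^2+\ell\,t^{d/2}/n .\tag{4.2}$$
By (2.10) and Chebyshev's inequality, for large $n$ each statistic under a median satisfies the corresponding inequality with probability at least $3/4$. By Hoeffding's inequality, the median fails it with probability at most $e^{-r/8}$.

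Let $\Omega$ be the event that (4.2) holds for all $l,s,t$. Then $\mathbf P(\Omega^c)\le C(\ln\ln n)^2e^{-r/8}$, which decreases faster than any negative power of $\ln n$.

*2. The risk on $\Omega$.* For a standard class and large $n$, we have $(\ln n)^{c_1}\le\tau_l\le C\ln n$. So there is $\tau_l'\in\mathcal G$ with $\tau_l\le\tau_l'\le(1+\eta)\tau_l$. By (2.7) and (4.2), $s=\tau_l'$ satisfies (4.1) on $\Omega$. Hence $s_l\le\tau_l'$ there.

If $s_l<\tau_l'$, then (4.1) and (4.2) with $(s,t)=(s_l,\tau_l')$ give
$$\|\beta\|_{L_\infty(D_l)}\le C\ell\sqrt{N/n},\qquad\|\beta\|_{L_2(D_l)}^2\le C\ell\sqrt N/n .$$
By interpolation,
$$\|\beta\|_{L_p(D_l)}\le C\ell N^{-1/(2p)}\sqrt{N/n}=o(\sqrt{N/n})$$
uniformly in $2\le p\le p_0$. Together with (2.7), this shows that the bias on $\Omega$ is $o(R_n(p))$.

Apply Lemma 2.5 to the bandwidths $\min(s_l,\tau_l')$, which equal $s_l$ on $\Omega$. It follows that $\Omega$ contributes at most $(1+C_0\eta+o(1))R_n(p)$ to the risk.

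*3. The risk on $\Omega^c$.* Let $Y$ be the maximum of $\|\zeta_i\|_2+\|\zeta_i\|_\infty$ over all $i,s,t$. By (2.10), $\mathbf EY^2\le(\ln n)^C/n$. We always have
$$A_l\ge\|\beta\|_{L_\infty(D_l)}-Y,\qquad B_l\ge\|\beta\|_{L_2(D_l)}^2-2Y\|\beta\|_{L_2(D_l)}-Y^2 .$$
Use (2.7) with $t=\max\mathcal G$ and, if $s_l<t$, use (4.1) for the pair $(s_l,t)$. This shows that the $L_p$ norm of the bias is always at most $(\ln n)^C/\sqrt n+CY$. By (2.10), also $\mathbf E'\|\xi\|_p\le(\ln n)^C/\sqrt n$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(n^{-1/2})$ to the risk.

Thus, for fixed $\eta$, the risk is at most $(1+C_0\eta+o(1))R_n(p)$ for $2\le p\le p_0$. The constants and remainders depend on the class only through $M$, the Cauchy bounds on derivatives, the bounds $(\ln n)^{c_1}\le t_0\le C\ln n$, and the lower bound $V_p\ge\|\psi_\delta\|_{p/2}^{1/2}$. All of these are uniform on compact sets of parameters $(M,c,\rho)$ or $(M,\Lambda)$.

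Exhaust the two parameter sets and the range $2\le p<\infty$ by compact sets. A diagonal choice gives one sequence $\eta_n\to0$ that works for all of them. Theorem 2.1 now completes the proof. ∎

**Remark 4.1** Theorem 4.1 makes no claim for $p=\infty$. The range $1\le p<2$ lies outside Ibragimov's theorem and is not treated here.
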